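# Hidden Decision-Target Reversal: How Many Actions Are Needed to Expose It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an informatively partially classified sample trains a better classifier than a completely classified one can depend on the deployment loss. With two classes, every such reversal is visible among two-action losses. We ask how many actions must be allowed for $K\ge3$ homoscedastic Gaussian classes with affinely independent means. The first-order comparison under every finite loss is shown to be encoded by one quartic polynomial. It is determined linearly by $\binom{K+3}{4}-K$ two-action comparisons, and by no fewer. Nevertheless, no bounded number of actions suffices to find a change of sign. In every such model there is a linear family of covariance differences, indexed by $\varepsilon$, for which the number of actions required has exact order $\varepsilon^{-(K-2)/4}$. We then show that a logistic missingness mechanism, quadratic in the log-odds, produces this behaviour at every marginal missing-label proportion. For each $A$, there is an open set of mechanism strengths at which complete classification is strictly better under every nontrivial loss with at most $A$ actions, while partial classification is strictly better under a loss with $O(A)$ actions.

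**Index Terms:** Decision-target reversal, informative label missingness, finite-action losses, Gaussian discrimination, comparison of experiments, polyhedral approximation.

## 1 Introduction

When labels are withheld mainly from observations that are hard to classify, the missing-label indicators are informative about the classifier. Ahfock and McLachlan [1] showed that this information can outweigh that in the lost labels. Partial classification (PC) can then have a smaller excess error rate, in the sense of Efron [2], than ordinary complete classification (CC). General information decompositions and a multiclass risk expansion were subsequently obtained in [3], [4].

Setoudehtazangi and McLachlan [5] showed that the ordering of the two experiments can change with the deployment loss, and named this decision-target reversal. Let $D=V_{\rm PC}-V_{\rm CC}$ be the difference of the asymptotic covariance matrices, and let $H_C$ be the curvature of the risk under a loss matrix $C$. The first-order ordering is given by the sign of

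$$\Delta_C=\operatorname{tr}(H_CD).$$

For two univariate Gaussian classes, reversal occurs exactly when $D$ is indefinite. For more classes, it is observed in [5] that the answer depends on the attainable family $\{H_C\}$, which is not determined there.

This family is indexed by losses with arbitrarily many actions. The actions may be the $K$ class assignments, but they may also include referral, set-valued predictions, or a range of treatments. Suppose that CC is better under every $K\times K$ cost matrix. Can enlarging the set of actions make PC better? If so, is there a number of actions beyond which nothing new can happen?

There is a good reason to expect such a number. We show that the matrices $H_C$ span a space of dimension $\binom{K+3}{4}-K$, whatever the number of features, and that two-action losses already span it. With three classes, twelve two-action comparisons determine all the others.

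No such number exists, however. For every $K\ge3$, a reversal can be hidden from all losses with at most $A$ actions, however large $A$ is. We find the exact order of the number of actions needed along a linear family of covariance differences. We also prove that hidden reversals are generated by a direct multiclass version of the quadratic logistic mechanism of [1], [5], with bounded strengths and a prescribed missing-label proportion.

Comparison by decision problems with a bounded number of actions goes back to Blackwell [6]. For two states, two actions suffice [6], [7]. For three states they do not, although equivalence in all two-action problems still implies full equivalence; see Bertschinger and Rauh [8]. A related fact is the abundance of extremal convex functions of several variables [9]. These results concern unrestricted families of experiments or convex functions. They do not settle the present question, because a covariance difference tests only finitely many moments of a loss, and our mechanism has only two free strengths.

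The closest quantitative precedent is in auction theory. Daskalakis, Deckelbaum and Tzamos [10] exhibited optimal two-good auctions whose curved allocation boundary forces an infinite menu. Gonczarowski [11] deduced a menu-size lower bound of order $\varepsilon^{-1/4}$ for $\varepsilon$-optimal revenue. We use the same obstruction, that few affine pieces cannot follow a curved boundary, together with the classical exponent of polyhedral approximation [12]. Here the bound must hold in any dimension, for losses of arbitrary scale and with boundaries arbitrarily far in the tails. The curved boundary must also be produced by the missingness mechanism itself.

Section 2 determines the span of the attainable curvature matrices. Section 3 gives matching bounds on the number of actions needed for reversal. Section 4 establishes hidden reversal under informative missingness, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material.

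## 2 Attainable curvature under finite-action losses

Let $Z\in\{1,\dots,K\}$, put $d=K-1$, and suppose that

$$Y\mid Z=k\sim N_p(\mu_k,\Sigma),\qquad \Pr(Z=k)=\pi_k>0, \tag{1}$$

where $\Sigma$ is positive definite and $\mu_1,\dots,\mu_K$ are affinely independent. Let $\tau_k$ denote the posterior class probabilities, and define

$$\eta_k=\log(\tau_k/\tau_K),\qquad x_k=e^{\eta_k},\qquad k=1,\dots,d.$$

The map $y\mapsto\eta(y)$ is affine and onto $\mathbb R^d$. A fitted discriminant has log-odds

$$\eta(y)+J(y)h,\qquad J(y)=I_d\otimes(1,y^\top),$$

where $h$ is the error in its coefficients. Restricted likelihoods are covered by allowing the covariance matrix of $h$ to be singular.

A loss with $A$ actions is a real $A\times K$ matrix $C=(C_{ak})$. Let $R_C(h)$ be the true risk of the plug-in rule, and let $R_C^*=R_C(0)$. As in Savage [13], we represent the loss by a convex function,

$$\phi_C(x)=\max_{1\le a\le A}\Big\{-C_{aK}-\sum_{k=1}^dC_{ak}x_k\Big\}.$$

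Every maximum of $A$ affine functions arises in this way. We call $C$ *nontrivial* if $\phi_C$ is not affine on $(0,\infty)^d$, that is, if no single action is optimal at every posterior.

Let $w(\eta)$ be $\pi_K$ times the Gaussian density of $\eta(Y)$ in class $K$. Put $\rho(x)=w(\log x)/\prod_kx_k$ on $(0,\infty)^d$ and $\rho=0$ elsewhere. The distributional Hessian $(\phi_{kl})$ of $\phi_C$ is a positive semidefinite matrix of measures, carried by the decision faces. For a function $f$ of $\eta$, write

$$\nu_{kl}[f]=\int f(\log x)\,\rho(x)\,x_kx_l\,\phi_{kl}(dx).$$

Thus $C$ is nontrivial exactly when $\sum_k\nu_{kk}[1]>0$.

For a symmetric matrix $D$, define

$$W_D(\eta)=E\{J(Y)DJ(Y)^\top\mid\eta(Y)=\eta\}.$$

Given $\eta(Y)$, the feature vector has the same Gaussian law in every class, with affine mean and constant covariance. The entries $W_{kl}$ of $W_D$ are therefore polynomials of degree at most two. Every symmetric matrix of such polynomials occurs, since $J(y)h$ can be any affine vector function of $\eta$. With $\partial_k=\partial/\partial\eta_k$, put

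$$P_D=\frac1w\Big\{\sum_{k,l}\partial_k\partial_l(wW_{kl})+\sum_k\partial_k(wW_{kk})\Big\}.$$

This is a polynomial in $\eta$ of degree at most four. The first result shows that the risk comparison depends on $D$ only through $P_D$.

**Proposition 1.** *Under (1), every finite loss satisfies*

$$R_C(h)-R_C^*=\tfrac12h^\top H_Ch+O(\|h\|^3)$$

*for a symmetric matrix $H_C$. For every symmetric $D$,*

$$\Delta_C=\operatorname{tr}(H_CD)=\sum_{k,l}\nu_{kl}[W_{kl}]=\int w(\eta)P_D(\eta)\,\phi_C(e^\eta)\,d\eta. \tag{2}$$

Supplementary Section S1 contains the proof.

Since $H_C$ is the Hessian of the risk, it agrees with the active-boundary matrix of [5]. In model (1), no transversality or tail assumption on the loss is needed. Moreover, $R_C$ is bounded, so $R_C(h)-R_C^*=O(\|h\|^2)$ globally. If $\sqrt n\,\widehat h$ converges in law to $N(0,V)$ and $n\|\widehat h\|^2$ is uniformly integrable, the expected excess risk is therefore $\operatorname{tr}(H_CV)/(2n)+o(n^{-1})$. For $D=V_{\rm PC}-V_{\rm CC}$, positive values of $\Delta_C$ favour CC and negative values favour PC.

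**Theorem 2.** *Under (1), the polynomials $P_D$ are exactly the polynomials $P$ of degree at most four that satisfy*

$$\int wP\,d\eta=0,\qquad\int wPe^{\eta_k}\,d\eta=0,\quad k=1,\dots,d. \tag{3}$$

*The linear span of $\{H_C\}$ has dimension*

$$\binom{K+3}{4}-K,$$

*and it has a basis consisting of curvature matrices of two-action losses.*

See Supplementary Section S2 for the proof.

For $K=2$ the dimension is three, corresponding to the three coefficients of the quadratic comparison in [5]. For $K=3$ it is twelve for every $p\ge2$, although $D$ already has 21 free entries when $p=2$.

Each $\Delta_C$ is thus a linear combination of a fixed list of two-action comparisons, with coefficients that do not depend on $D$. This does not yield an efficient replacement for the binary determinant test, unless P = NP.

**Proposition 3.** *Take $p=d$, $\Sigma=I_d$, $\mu_k=e_k$ for $k\le d$, $\mu_K=0$, and equal class probabilities. Given $K$ and a rational symmetric matrix $D$, it is NP-hard to decide whether $\Delta_C$ takes both signs. This holds whether $C$ ranges over all finite losses or only over two-action losses.*

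The reduction appears in Supplementary Section S3.

## 3 The number of actions needed for reversal

Define the *reversal index* $\mathcal A(D)$ as the least $A$ for which $\Delta_C$ takes both a positive and a negative value among losses with at most $A$ actions. Put $\mathcal A(D)=\infty$ if there is no reversal.

For $K=2$, the function $\phi_C$ is an affine function plus a nonnegative combination of functions $(x-t)_+$. By (2), $\mathcal A(D)$ is then either $2$ or $\infty$. For $K\ge3$, the coefficients supplied by Theorem 2 need not be nonnegative, and this argument fails.

From now on let $K\ge3$, and consider the contrast

$$U=\log\tau_1-\frac1d\sum_{k=2}^K\log\tau_k=\eta_1-\frac1d\sum_{j=2}^d\eta_j.$$

The set $\{U=\kappa\}$ is a hyperplane in feature space, so the quadratic $(U-\kappa)^2$, which vanishes on it, can appear in $W_D$. In the odds coordinates the same set is curved. For three classes it is $\tau_1=e^\kappa\sqrt{\tau_2\tau_3}$. Every decision face, by contrast, is flat in these coordinates. The next result measures how closely the faces of a loss can follow this set.

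**Proposition 4.** *Let $B\ge1$. There are positive constants $c_B$ and $c_B'$, depending only on $B$ and the model, such that the following hold whenever $|\kappa|\le B$.*

*(i) If a loss with $A$ actions satisfies $\nu_{11}[1]=1$ and $\nu_{11}[\|\eta\|]+\sum_k\nu_{kk}[1]\le B$, then*

$$\nu_{11}[(U-\kappa)^2]\ge c_BA^{-4/(K-2)}.$$

*(ii) For every $A\ge2$, some loss with at most $A$ actions satisfies $\nu_{11}[1]=1$, $\sum_k\nu_{kk}[1+\|\eta\|^2]\le c_B'$, and*

$$\nu_{11}[(U-\kappa)^2]\le c_B'A^{-4/(K-2)}.$$

Both parts are proved in Supplementary Section S4.

The loss in (ii) has one default action with zero loss. Each remaining action earns the same reward in class 1 and has its own penalties in the other classes.

**Theorem 5.** *For every model (1) with $K\ge3$, there are symmetric matrices $D_0,D_1$ and constants $c,c'>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$c\,\varepsilon^{-(K-2)/4}\le\mathcal A(D_0+\varepsilon D_1)\le c'\varepsilon^{-(K-2)/4}.$$

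*For $D=D_0+\varepsilon D_1$, every nontrivial loss with fewer than $c\,\varepsilon^{-(K-2)/4}$ actions has $\Delta_C>0$.*

Supplementary Section S5 derives this from Proposition 4.

Replacing $D$ by $-D$ interchanges the two experiments. Geometrically, let $\mathcal K_A$ be the closed convex cone generated by the curvature matrices of losses with at most $A$ actions. By Theorem 2, the cones $\mathcal K_2\subseteq\mathcal K_3\subseteq\cdots$ all span the same finite-dimensional space. By Theorem 5, the sequence never becomes constant when $K\ge3$.

## 4 Hidden reversal under informative label missingness

The matrices in Theorem 5 are chosen freely. We now turn to covariance differences generated by a missingness mechanism. We use the restricted two-class likelihood of [5], with its second class divided into $K-1$ classes along additional features.

Let $\mathcal H=\{(z_2,\dots,z_K):\sum_kz_k=0\}$, and let $\bar e_k$ be the orthogonal projection onto $\mathcal H$ of the coordinate vector indexed by $k$. The feature vector $Y=(Y_1,Y')\in\mathbb R\times\mathcal H$ is Gaussian in each class, with identity covariance and means

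$$\mu_1=(\delta/2,\,0),\qquad\mu_k=(-\delta/2,\,\sigma\bar e_k),\quad k=2,\dots,K. \tag{4}$$

The separation $\delta>0$ and all class probabilities are estimated. The covariance matrix and the spacing $\sigma>0$ are known. The posterior vector is proportional to $(e^U,e^{L_2},\dots,e^{L_K})$, where

$$U=b+\delta y_1,\qquad L=\ell+\sigma y'.$$

Here $\ell\in\mathcal H$ is the centred vector of $\log\pi_2,\dots,\log\pi_K$, and

$$b=\log\pi_1-\frac1d\sum_{k=2}^K\log\pi_k+\frac{\sigma^2(d-1)}{2d}.$$

We use $(b,\delta,\ell)$ as the parameter and assume that its true value satisfies

$$\ell=0,\qquad b\ge0,\qquad b\Big(\frac b{\delta^2}+\frac12\Big)\le1. \tag{5}$$

These conditions are not imposed during fitting. They hold for all $\delta$ and $\sigma$ when $\ell=0$ and $b=0$. They also hold for equally probable classes whose means are at a common distance of at most $2\sqrt{K/(K-2)}$, which is about $3.46$ for three classes.

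Let $M=1$ indicate a missing label. Assume that $M\perp Z\mid Y$ and that

$$q(y)=\Pr(M=1\mid Y=y)=\operatorname{expit}\{\xi_0-a_1U^2-a_2\|L\|^2\}. \tag{6}$$

For positive strengths $a=(a_1,a_2)$, a label is most likely to be missing where the posterior is uniform. CC observes $(Y,Z)$, and PC observes $\{Y,M,(1-M)Z\}$. Under PC, all of $\xi_0,a_1,a_2$ are estimated.

**Proposition 6.** *Under (4)–(6), the efficient information matrices for $(b,\delta,\ell)$ are positive definite and are given by*

$$I_{\rm CC}=\begin{pmatrix}I_0&0\\0&\pi_2I_{\mathcal H}\end{pmatrix},\qquad
I_{\rm PC}^{\rm eff}=\begin{pmatrix}I_0-\Lambda+G_1vv^\top&0\\0&(\pi_2-\lambda+G_2)I_{\mathcal H}\end{pmatrix}.$$

*Here $I_0=\operatorname{diag}\{\pi_1(1-\pi_1),1/4\}$, $v=(1,-b/\delta)^\top$, and*

$$\begin{aligned}
\Lambda&=E\{q\tau_1(1-\tau_1)(1,Y_1)^\top(1,Y_1)\},\\
\lambda&=E\{q\operatorname{Var}(z_Z\mid Y)\}>0,\\
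G_1&=4a_1^2\min_{t\in\mathbb R^3}E\{q(1-q)(U-t_0-t_1U^2-t_2\|L\|^2)^2\},\\
G_2&=4a_2^2\,E\{q(1-q)\|L\|^2\}/(K-2),
\end{aligned}$$

*where $z$ is any unit vector in $\mathcal H$, extended by $z_1=0$.*

The calculation is in Supplementary Section S6.

Information gained and information lost are compared by the two functions

$$F_1=G_1-(v^\top\Lambda^{-1}v)^{-1},\qquad F_2=G_2-\lambda. \tag{7}$$

The first block of $D=(I_{\rm PC}^{\rm eff})^{-1}-I_{\rm CC}^{-1}$ is indefinite when $F_1>0$. The second block is positive definite when $F_2<0$. Hidden reversals occur near a common zero of these functions.

### 4.1 Existence of a hidden-reversal regime

Fix $\gamma\in(0,1)$. For each $a$, choose the true intercept $\xi_0=\xi_0(a)$ so that $E\{q(Y)\}=\gamma$. This calibration selects the data-generating mechanism and does not restrict the fitted one.

**Theorem 7.** *Let $K\ge3$, assume (4)–(6), and fix $\gamma\in(0,1)$. There are finite positive constants $\bar a,c,c'$ with the following property. For every integer $A\ge2$, there is a nonempty open set of strengths*

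$$\mathcal O_A\subset\{a:a_1>0,\ a_2>0,\ a_1+a_2<\bar a\}$$

*such that, for each $a\in\mathcal O_A$:*

*(i) every nontrivial loss with at most $A$ actions has $\Delta_C>0$;*

*(ii) some loss with at most $c'A$ actions has*

$$\Delta_C\le-c\,A^{-4/(K-2)}\operatorname{tr}(H_CV_{\rm CC})<0;$$

*(iii) every finite loss has $\Delta_C\ge-c'A^{-4/(K-2)}\operatorname{tr}(H_CV_{\rm CC})$.*

*In particular, $A<\mathcal A(D)\le c'A$.*

The proof occupies Supplementary Section S7.

Taking $A=K$ gives mechanisms under which CC is strictly better for zero–one loss and for every nontrivial $K\times K$ cost matrix, although a reversal exists. Taking $A=2^K$ also covers every loss for set-valued prediction with a reject option. Parts (ii) and (iii) show that the largest relative advantage of PC on $\mathcal O_A$ has exact order $A^{-4/(K-2)}$. Since $\bar a$ does not depend on $A$, the phenomenon does not require an increasingly steep mechanism.

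## 5 Discussion

In multiclass Gaussian discrimination, the values of finitely many two-action comparisons determine the whole decision-target frontier. The signs of all comparisons with at most $A$ actions, for any fixed $A$, do not determine whether that frontier is crossed. A claim that one training experiment is preferable for all costs should therefore specify the available actions.

The results are first-order statements under correct specification. Theorems 2 and 5 hold for every homoscedastic Gaussian model with affinely independent means. Theorem 7, like the binary existence theorem of [5], concerns a restricted likelihood. Its mechanisms lie near a point where gains and losses of information balance, and the hidden advantage decreases with $A$. We do not claim that a large reversal index is typical in applications, and we have not studied finite-sample behaviour.

Theorem 7 shows that a relative advantage of order $A^{-4/(K-2)}$ can be hidden from all $A$-action losses. Whether other covariance differences can hide an advantage of larger order remains open.

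## Supplementary Material

Throughout, $m=K-2$. We write $\lesssim$ for an inequality up to a positive constant that does not depend on the loss, the number of actions, or $\varepsilon$.

### S1 Proof of Proposition 1

For a Lipschitz convex function $\phi$ on $\mathbb R^d$, define almost everywhere

$$C_k^\phi(x)=-\frac{\partial\phi}{\partial x_k}\quad(k\le d),\qquad C_K^\phi(x)=x^\top\nabla\phi(x)-\phi(x).$$

For $\phi=\phi_C$, these are the entries of the row of $C$ selected at odds $x$. For small $h$, the fitted log-odds in class $k$ have a nondegenerate Gaussian density $n_k(\cdot\,;h)$, whose parameters are smooth in $h$. Put

$$R_\phi(h)=\sum_k\pi_k\int C_k^\phi(e^z)\,n_k(z;h)\,dz.$$

Then $R_{\phi_C}=R_C$ near zero. Whenever the functions $C_k^\phi$ are bounded, $R_\phi$ is smooth near zero and may be differentiated under the integral. Since $R_C$ is minimized at zero, the expansion follows with $H_C=\nabla^2R_C(0)$.

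Let $\phi^{(j)}$ be the convolution of $\phi_C$ with a smooth probability density supported in the ball of radius $1/j$. The functions $C_k^{\phi^{(j)}}$ are uniformly bounded and converge almost everywhere to $C_k^{\phi_C}$. Hence $\nabla^2R_{\phi^{(j)}}(0)\to H_C$.

Take $\phi=\phi^{(j)}$, which has a bounded Hessian, and put $x(t)=\exp\{\eta(Y)+tJ(Y)h\}$. With $E_K$ denoting expectation in class $K$,

$$R_\phi(th)=-\pi_KE_K\big[\phi(x(t))+\nabla\phi(x(t))^\top\{x(0)-x(t)\}\big].$$

Its derivative in $t$ is

$$\pi_KE_K\big[\{x(t)-x(0)\}^\top\nabla^2\phi(x(t))\,\dot x(t)\big].$$

Dividing by $t$ and letting $t\to0$ gives

$$h^\top\nabla^2R_\phi(0)h=\pi_KE_K\sum_{k,l}x_kx_l\,\phi_{kl}(x)\,(Jh)_k(Jh)_l.$$

Conditioning on $\eta$ and using linearity in $D$, we obtain

$$\operatorname{tr}\{\nabla^2R_\phi(0)D\}=\sum_{k,l}\int\rho\,x_kx_lW_{kl}\,\phi_{kl}\,dx.$$

Now $x_kx_l\phi_{kl}=\mathcal L_{kl}\{\phi(e^\eta)\}$, where

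$$\mathcal L_{kl}=\partial_k\partial_l-1\{k=l\}\,\partial_k.$$

Integration by parts turns the last sum into $\int wP_D\,\phi(e^\eta)\,d\eta$. Finally, $\rho\,x_kx_lW_{kl}(\log x)$, extended by zero, is a Schwartz function, and $\phi^{(j)}\to\phi_C$ uniformly. Both expressions therefore pass to the limit, which proves (2). ∎

### S2 Proof of Theorem 2

Applying (2) to affine $\phi_C$ gives (3). The $K$ conditions in (3) say that $P$ has mean zero in each class. They are linearly independent even on affine polynomials, because the class means of $\eta(Y)$ are affinely independent.

The polynomials of degree at most four form a space of dimension $\binom{K+3}{4}$, which we equip with the $L^2(w)$ inner product. For the first assertion, it suffices to show that the orthogonal complement of $\{P_D\}$ has dimension at most $K$.

Let $f$ belong to that complement. Since $W_D$ can be any symmetric matrix of quadratics, each $\mathcal L_{kl}f$ is orthogonal to all polynomials of degree at most two. These include $(\partial^\alpha w)/w$ for multi-indices with $|\alpha|\le2$. Writing $f_\alpha=\int w\,\partial^\alpha f$ and integrating by parts gives

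$$f_{\alpha+e_k+e_l}=1\{k=l\}\,f_{\alpha+e_k},\qquad|\alpha|\le2.$$

If the $K$ numbers $f_\alpha$ with $|\alpha|\le1$ vanish, then so do all those with $|\alpha|\le4$. Considering a term of highest degree then shows that $f=0$. This gives the required bound.

Suppose next that $\Delta_C=0$ for every two-action loss. By (2),

$$\int(u^\top x-t)_+\,\rho(x)P_D(\log x)\,dx=0\qquad(u\in\mathbb R^d,\ t\in\mathbb R).$$

Differentiating twice in $t$, in the sense of distributions, shows that every one-dimensional projection of the finite signed measure $\rho P_D\,dx$ vanishes. Its Fourier transform is then zero, so $P_D=0$. Conversely, $P_D=0$ implies $\Delta_C=0$ for every loss.

The two-action curvature matrices and the full family thus have the same orthogonal complement, namely the kernel of $D\mapsto P_D$. Their spans coincide, and the common dimension is the rank of this map. ∎

### S3 Proof of Proposition 3

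The Motzkin–Straus theorem [14] implies that a graph with adjacency matrix $(g_{kl})$ and no clique of size $r+1$ satisfies

$$\sum_{k,l}g_{kl}z_kz_l\le(1-1/r)\Big(\sum_kz_k\Big)^2\qquad\text{for all }z\ge0.$$

Its use for proving hardness of biquadratic optimization is known [15]. The additional step here is to attain the negative sign by a loss.

Given a graph on $d$ vertices and an integer $r\ge2$, choose $D$ so that

$$u^\top W_Du=\mathcal Q(u,y):=(1-1/r)\|u\|^2\|y\|^2-\sum_{k,l}g_{kl}u_ku_ly_ky_l.$$

Here $\eta_k=y_k-1/2$, so we may use $y$ as the coordinate. The entries of $D$ are read off from the coefficients of $\mathcal Q$.

If there is no clique of size $r+1$, the inequality above with $z_k=|u_ky_k|$, followed by Cauchy–Schwarz, gives $W_D\succeq0$. By (2), $\Delta_C\ge0$ for every loss.

Otherwise, let $I$ be such a clique and let $u$ be its indicator vector. Then $\mathcal Q(u,u)=-(r+1)/r$. Since $w\propto e^{-\|y\|^2/2}$, the quartic part of $P_D$ is $\mathcal Q(y,y)$. Consider the two-action loss with

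$$\phi_C=\Big(1-\sum_{k\in I}e^{y_k+t}\Big)_+,\qquad t\ge0.$$

Substituting $y=-tu-z$ in (2) shows that $\Delta_C$ is a positive multiple of the mean of $P_D(-tu-z)$ under the density proportional to

$$\Big(1-\sum_{k\in I}e^{-z_k}\Big)_+\exp\Big\{-t\sum_{k\in I}z_k-\|z\|^2/2\Big\}.$$

Under this density, the coordinates in $I$ are positive and their sum is stochastically decreasing in $t$. The other coordinates are standard normal. All moments of $z$ are therefore bounded in $t$. The mean equals $t^4\mathcal Q(u,u)+O(t^3)$, which is negative for large $t$.

The two-action loss with $\phi_C=(x_1-1)_+$ has $\Delta_C=(1-1/r)\,\nu_{11}[\|y\|^2]>0$. Both signs thus occur exactly when the graph has a clique of size $r+1$. ∎

### S4 Proof of Proposition 4

Write $x=(x_1,x')$, $s=\log x'\in\mathbb R^m$, and

$$g(x')=e^\kappa\prod_{j=2}^dx_j^{1/d},$$

so that $U-\kappa=\log(x_1/g)$. The second derivative of $g$ in the direction $(x_jz_j)_j$ is

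$$g\,\Big\{d^{-2}\Big(\sum_jz_j\Big)^2-d^{-1}\|z\|^2\Big\}\le-g\,\|z\|^2/d^2.$$

Hence $g$ is strongly concave on compact cubes in $(0,\infty)^m$, uniformly in $|\kappa|\le B$. Constants in this section may depend on $B$.

**Part (i).** Put $S=\nu_{11}[(U-\kappa)^2]$, $\phi=\phi_C$ and $\phi_1=\partial\phi/\partial x_1$. Define

$$\Omega=(e^{-2B},e^{2B})^m,\quad I_-=(e^{-5B},e^{-4B}),\quad I_+=(e^{4B},e^{5B}),$$

and $\mathcal R=(e^{-5B},e^{5B})\times\Omega$.

On $\Omega$ we have $|\log g|\le3B$, so $|U-\kappa|\ge1$ on $I_\pm\times\Omega$. On $\mathcal R$, the weights $\rho\,x_kx_l$ are bounded above and away from zero, and $|x_1-g|\lesssim|U-\kappa|$. By Markov's inequality, $\nu_{11}$ gives mass at least $1/2$ to $\{\|\eta\|<2B\}$. Together with Cauchy–Schwarz, these facts give

$$\phi_{11}\big((e^{-2B},e^{2B})\times\Omega\big)\gtrsim1,\qquad\int_{\mathcal R}|x_1-g|\,d\phi_{11}\lesssim\sqrt S. \tag{8}$$

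They also give $\phi_{11}(I_\pm\times\Omega)\lesssim S$ and $\phi_{jj}(\mathcal R)\lesssim1$. Since the Hessian is positive semidefinite,

$$|\phi_{1j}|(I_\pm\times\Omega)\le\{\phi_{11}(I_\pm\times\Omega)\,\phi_{jj}(\mathcal R)\}^{1/2}\lesssim\sqrt S.$$

The function $\phi_1(t,\cdot)$ is piecewise constant. Its total variation on $\Omega$, integrated over $t\in I_\pm$, is at most $\sum_{j\ge2}|\phi_{1j}|(I_\pm\times\Omega)$. We can therefore choose $t_\pm\in I_\pm$ at which this variation is $\lesssim\sqrt S$ and for which no decision face lies in $\{x_1=t_\pm\}$.

Let $\alpha_\pm$ be the mean of $\phi_1(t_\pm,\cdot)$ over $\Omega$. The $L^1$ Poincaré inequality and (8) give

$$\|\phi_1(t_\pm,\cdot)-\alpha_\pm\|_{L^1(\Omega)}\lesssim\sqrt S,\qquad
\alpha_+-\alpha_-=\frac{\phi_{11}((t_-,t_+)\times\Omega)}{|\Omega|}\gtrsim1. \tag{9}$$

For almost every $x'$, integration by parts in $x_1$ gives

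$$\int_{t_-}^{t_+}(x_1-g)\,d_{x_1}\phi_1=\Big[(x_1-g)\phi_1-\phi\Big]_{t_-}^{t_+}.$$

By (8), the left side has $L^1(\Omega)$ norm $\lesssim\sqrt S$. Using (9) on the right side, we obtain

$$\|\phi(t_+,\cdot)-\Phi\|_{L^1(\Omega)}\lesssim\sqrt S, \tag{10}$$

where

$$\Phi=\phi(t_-,\cdot)+\alpha_+t_+-\alpha_-t_--(\alpha_+-\alpha_-)g.$$

The slice $\phi(t_-,\cdot)$ is convex. By (9), $\Phi$ is therefore strongly convex, with modulus bounded away from zero.

The slice $\phi(t_+,\cdot)$ is a maximum of $A$ affine functions. Up to a null set, $\Omega$ is thus partitioned into at most $A$ convex cells $\Omega_i$ of positive volume, on each of which $\psi=\Phi-\phi(t_+,\cdot)$ is strongly convex with the same modulus. For independent uniform points $X_1,X_2$ of $\Omega_i$,

$$E\Big\{\frac{\psi(X_1)+\psi(X_2)}2-\psi\Big(\frac{X_1+X_2}2\Big)\Big\}\gtrsim E\|X_1-X_2\|^2\gtrsim|\Omega_i|^{2/m}.$$

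The last inequality holds because, with probability at least $1/2$, the point $X_2$ lies outside the ball of volume $|\Omega_i|/2$ centred at $X_1$.

The midpoint lies in $\Omega_i$ and has density at most $2^m/|\Omega_i|$. The left side is therefore at most $(1+2^m)|\Omega_i|^{-1}\int_{\Omega_i}|\psi|$. Summing over the cells and applying Jensen's inequality,

$$\int_\Omega|\psi|\gtrsim\sum_i|\Omega_i|^{1+2/m}\ge|\Omega|^{1+2/m}A^{-2/m}.$$

Comparison with (10) gives $S\gtrsim A^{-4/m}$.

**Part (ii).** Let $r\ge1$ be the largest integer with $(2r-1)^m+1\le A$. Then $r\ge A^{1/m}/3$. The grid

$$\mathcal G=\{\tan(\pi i/(2r)):i\in\mathbb Z,\ |i|<r\}^m$$

has $(2r-1)^m$ points. Rounding each $\arctan s_j$ towards zero shows that

$$\operatorname{dist}(s,\mathcal G)\lesssim(1+\|s\|^2)/r.$$

The tangent plane to $g$ at $e^t$, evaluated at $e^s$, equals $g(e^s)\exp\Psi(s-t)$, where

$$\Psi(z)=\log\frac{1+\sum_je^{z_j}}d-\frac1d\sum_jz_j.$$

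We have $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $0\preceq\nabla^2\Psi\preceq I$. Hence the minimum $g_r$ of the tangent planes indexed by $t\in\mathcal G$ satisfies

$$0\le\log(g_r/g)\lesssim(1+\|s\|^2)^2/r^2. \tag{11}$$

Take $\phi_C=(x_1-g_r(x'))_+$, which is a maximum of at most $A$ affine functions. For this loss,

$$\nu_{11}[f]=\int_{\mathbb R^m}\big(f\,w\,e^{\eta_1}\big)\big(\log g_r(e^s),s\big)\,ds.$$

The function $we^{\eta_1}$ is a multiple of a nondegenerate Gaussian density, so it is $\lesssim e^{-c\|s\|^2}$ for some $c>0$. By (11), $\nu_{11}[(U-\kappa)^2]\lesssim r^{-4}$. Restricting the integral to $\|s\|\le1$ gives $\nu_{11}[1]\gtrsim1$.

Finally, $0\le\phi_C\le x_1$ on the positive orthant. Applying (2) with $W_D=(1+\|\eta\|^2)I_d$ gives

$$\sum_k\nu_{kk}[1+\|\eta\|^2]\le\int w\,|P_D|\,e^{\eta_1}\,d\eta\lesssim1.$$

Dividing the loss by $\nu_{11}[1]$ completes the proof. ∎

### S5 Proof of Theorem 5

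Let $c_1'$ be the constant of Proposition 4(ii) for $B=1$, and put $\Gamma=c_1'+1$. Choose $D_0,D_1$ with

$$W_{D_0}=U^2e_1e_1^\top,\qquad W_{D_1}=(1+\|\eta\|^2)I_d-\Gamma e_1e_1^\top.$$

For $D=D_0+\varepsilon D_1$, equation (2) reads

$$\Delta_C=\nu_{11}[U^2]+\varepsilon\,(T-\Gamma\nu_{11}[1]),\qquad T=\sum_k\nu_{kk}[1+\|\eta\|^2].$$

The loss of Proposition 4(ii), with $\kappa=0$, has $\Delta_C\le c_1'A^{-4/m}-\varepsilon$. This is negative once $A>(c_1'/\varepsilon)^{m/4}$.

Conversely, suppose that a nontrivial loss with $A$ actions has $\Delta_C\le0$. Since $T>0$, we have $\nu_{11}[1]>0$, and we may rescale so that $\nu_{11}[1]=1$. Then $T\le\Gamma$ and $\nu_{11}[U^2]\le\Gamma\varepsilon$. Proposition 4(i), with $B=2\Gamma$, gives $A\gtrsim\varepsilon^{-m/4}$.

For small $\varepsilon$, this lower bound exceeds two. The positive sign is then attained by any nontrivial two-action loss, and both bounds on the index follow. ∎

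### S6 Proof of Proposition 6

The PC likelihood factors into contributions from $Y$, from $M$ given $Y$, and from the observed label given $(Y,M)$. The three scores are orthogonal. This gives the decomposition of [4, Theorem 2.1],

$$I_{\rm PC}^{\rm eff}=I_{\rm CC}-E\{qI_{Z\mid Y}\}+I_M^{\rm eff}.$$

Here $I_{Z\mid Y}$ is the conditional label information. The matrix $I_M^{\rm eff}$ is the covariance of the missingness score after its projection on the scores for $(\xi_0,a_1,a_2)$ has been removed.

Permuting classes $2,\dots,K$, together with the coordinates of $Y'$, preserves the true distribution and $q$. There is no nonzero invariant vector in $\mathcal H$, and every invariant quadratic form on $\mathcal H$ is a multiple of the squared norm. In each information matrix, the $\ell$ block is therefore scalar and is orthogonal to all other parameters.

The complete-data scores for $b$, for $\delta$, and for $\ell$ in a unit direction $z$ are

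$$1\{Z=1\}-\pi_1,\qquad\pm\tfrac12\{Y_1-E(Y_1\mid Z)\},\qquad z_Z,$$

with the plus sign in class 1. They are uncorrelated, and their variances give $I_{\rm CC}$.

The conditional label scores are $(1\{Z=1\}-\tau_1)(1,Y_1)^\top$ for $(b,\delta)$ and $z_Z-E(z_Z\mid Y)$ for $\ell$. They give $\Lambda$ and $\lambda$.

The missingness score in the direction $(h_b,h_\delta,z)$ is

$$-2(M-q)\{a_1U(h_b+h_\delta Y_1)+a_2L^\top z\}.$$

The nuisance scores span $(M-q)(1,U^2,\|L\|^2)$. Since

$$U(h_b+h_\delta Y_1)=(h_b-bh_\delta/\delta)\,U+h_\delta U^2/\delta,$$

removing the projection leaves the blocks $G_1vv^\top$ and $G_2I_{\mathcal H}$. Finally,

$$I_{\rm PC}^{\rm eff}\succeq E\{(1-q)I_{Z\mid Y}\}\succ0.\qquad∎$$

### S7 Proof of Theorem 7

The mean of $q$ is continuous in $(\xi_0,a)$ and increases strictly from zero to one in $\xi_0$. Thus $\xi_0(a)$ is well defined and continuous on $[0,\infty)^2$. By dominated convergence, so are all the quantities in Proposition 6 and (7). For $G_1$, this uses the linear independence of $1,U^2,\|L\|^2$.

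**Step 1: $F_1+F_2\to\infty$ as $a_1+a_2\to\infty$.** The terms subtracted in (7) are bounded because $q\le1$. It suffices to show that $G_1+mG_2\to\infty$.

Let $f(u,l)$ be the density of $(U,L)$, and put $\underline f(u,l)=\min\{f(u,l),f(-u,l)\}$. This function is positive, continuous and even in $u$. Under the weight $\underline f\,q(1-q)$, the odd function $u$ is orthogonal to $1,u^2,\|l\|^2$. Therefore

$$G_1+mG_2\ge\int\underline f\,q(1-q)\,(4a_1^2u^2+4a_2^2\|l\|^2)\ge\int\underline f\,\|\nabla_{u,l}\,q\|^2.$$

Suppose that the left side stays bounded along a sequence with $t=a_1+a_2\to\infty$. Pass to a subsequence along which $a/t\to(\omega_1,\omega_2)$ and $\xi_0/t\to\omega_0\in[-\infty,\infty]$. Then $q$ converges almost everywhere to the indicator of

$$\{\omega_1u^2+\omega_2\|l\|^2<\omega_0\},$$

and this set has probability $\gamma$.

The gradient bound places the indicator in the Sobolev space $H^1_{\rm loc}$. An $H^1_{\rm loc}$ function taking only the values zero and one has zero gradient, and so is constant. This contradicts $0<\gamma<1$.

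**Step 2: $F=(F_1,F_2)$ attains every value near zero.** Choose $\bar a$ so that $F_1+F_2>0$ on $a_1+a_2=\bar a$, and let

$$\mathcal T=\{a\ge0:a_1+a_2\le\bar a\}.$$

On the side $a_i=0$ we have $G_i=0$, and hence $F_i<0$. By compactness, these three strict boundary inequalities also hold for $\widetilde F=F-z$ when $z\in\mathbb R^2$ is small.

Let $\Pi$ denote Euclidean projection onto $\mathcal T$. By Brouwer's theorem, the map $a\mapsto\Pi\{a-\widetilde F(a)\}$ has a fixed point $a^*$. It satisfies

$$\widetilde F(a^*)^\top(a-a^*)\ge0\qquad(a\in\mathcal T).$$

If $a_i^*>0$, decreasing $a_i$ shows that $\widetilde F_i(a^*)\le0$. If $a_i^*=0$, the boundary inequality gives the same conclusion. Hence $a_1^*+a_2^*<\bar a$. Both coordinates can then be increased, which gives $\widetilde F_i(a^*)\ge0$. Thus $F(a^*)=z$, and the boundary inequalities show that $a^*$ is interior to $\mathcal T$.

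**Step 3: the slope variance is strictly larger under PC at every zero of $F$.** Let $D^{(1)}$ be the $(b,\delta)$ block of $D$, and put $\beta=(b,\delta)^\top$, so that $v^\top\beta=0$. When $F_1=0$,

$$\Lambda-G_1vv^\top=\frac{\Lambda\beta\beta^\top\Lambda}{\beta^\top\Lambda\beta},$$

as is seen by applying both sides to the basis $\beta,\Lambda^{-1}v$. By the Sherman–Morrison formula and positive definiteness, $D^{(1)}$ is a positive multiple of $(I_0^{-1}\Lambda\beta)(I_0^{-1}\Lambda\beta)^\top$. Since $I_0$ is diagonal, $D_{\delta\delta}>0$ will follow from

$$\delta\,(\Lambda\beta)_2=E\{q\tau_1(1-\tau_1)\,U(U-b)\}>0. \tag{12}$$

Fix $l$ and $u>0$, and let $k_\pm$ be the values of $fq\tau_1(1-\tau_1)$ at $(\pm u,l)$. The function $f\tau_1$ is proportional to the class 1 density, under which $U\sim N(b+\delta^2/2,\delta^2)$ independently of $L$. Also, $q$ is even in $u$, and $1-\tau_1$ is strictly decreasing in $u$. With $\theta=b/\delta^2+1/2>0$, it follows that $k_+/k_-<e^{2\theta u}$. Hence

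$$\frac{k_+-k_-}{k_++k_-}<\tanh(\theta u)\le\theta u.$$

The combined contribution of the points $(\pm u,l)$ to (12) is

$$(k_++k_-)\,u\,\Big\{u-b\,\frac{k_+-k_-}{k_++k_-}\Big\}.$$

This is positive, because $b\ge0$ and $b\theta\le1$ by (5). Thus (12) holds.

By compactness, there is a $z_0>0$ such that $D_{\delta\delta}$ is bounded below by a positive constant on

$$\mathcal T_0=\{a\in\mathcal T:\|F(a)\|\le z_0\}.$$

All constants below are uniform over $\mathcal T_0$.

**Step 4: the form of the comparison.** A perturbation of $(b,\delta)$ changes only $\eta_1$, by $h_b+h_\delta y_1$. A perturbation $z$ of $\ell$ changes $\eta$ by

$$Nz=(-z_K,\ z_2-z_K,\ \dots,\ z_d-z_K)^\top.$$

The map $N$ is injective on $\mathcal H$, and its range is the hyperplane of changes that leave $U$ fixed. Hence $e_1e_1^\top+NN^\top\succ0$. By Proposition 6,

$$W_D=\{(1,y_1)D^{(1)}(1,y_1)^\top\}\,e_1e_1^\top-\frac{F_2}{\pi_2(\pi_2+F_2)}\,NN^\top,$$

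and

$$\det D^{(1)}=-F_1\,\frac{(v^\top\Lambda^{-1}v)\det\Lambda}{\det I_0\,\det(I_0-\Lambda+G_1vv^\top)}.$$

Complete the square in $y_1=(U-b)/\delta$, using Step 3, and apply (2). This gives

$$\Delta_C=k_0S-k_1F_1X-k_2F_2X', \tag{13}$$

where

$$S=\nu_{11}[(U-\kappa)^2],\qquad X=\nu_{11}[1],\qquad X'=\sum_{k,l}(NN^\top)_{kl}\,\nu_{kl}[1]\ge0.$$

The numbers $k_0,k_1,k_2,\kappa$ depend on $a$ but not on the loss. There is a $B\ge1$ such that $k_i\in[1/B,B]$ and $|\kappa|\le B$ throughout $\mathcal T_0$. Moreover,

$$X+X'\lesssim\sum_k\nu_{kk}[1]\lesssim X+X'. \tag{14}$$

**Step 5: a loss favouring PC.** For a constant $\Gamma>0$ to be chosen, define

$$\mathcal O(\varepsilon)=\{a\in\operatorname{int}\mathcal T:\ \Gamma\varepsilon<F_1<2\Gamma\varepsilon,\ \ -2\varepsilon<F_2<-\varepsilon\}.$$

For small $\varepsilon$, this set is open, is contained in $\mathcal T_0$, and is nonempty by Step 2.

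Let $a\in\mathcal O(\varepsilon)$, and take the loss of Proposition 4(ii) with at most $A'$ actions. By (13) and (14),

$$\Delta_C\le Bc_B'(A')^{-4/m}-\Gamma\varepsilon/B+c_0\varepsilon,$$

where $c_0$ does not depend on $\Gamma$. Fix $\Gamma=B(c_0+2)$. Then $\Delta_C\le-\varepsilon$ for some $A'\lesssim\varepsilon^{-m/4}$.

By Proposition 6, the matrix $W_{V_{\rm CC}}$ lies between positive multiples of $e_1e_1^\top$ and $(1+\|\eta\|^2)I_d$. For the loss just constructed, it follows that

$$0<\operatorname{tr}(H_CV_{\rm CC})\lesssim1,\qquad-\Delta_C\gtrsim\varepsilon\operatorname{tr}(H_CV_{\rm CC}). \tag{15}$$

For an arbitrary loss, (13) gives

$$-\Delta_C\le k_1F_1X\lesssim\varepsilon\operatorname{tr}(H_CV_{\rm CC}). \tag{16}$$

**Step 6: losses with few actions favour CC.** Let $a\in\mathcal O(\varepsilon)$ with $\varepsilon\le1$ small, and suppose that a nontrivial loss with $A''$ actions has $\Delta_C\le0$. If $X=0$, then $X'>0$ by (14), and (13) is positive. We may therefore rescale so that $X=1$. Equations (13) and (14) then give

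$$S\lesssim\varepsilon,\qquad\nu_{11}[1+U^2]+\sum_k\nu_{kk}[1]\lesssim1. \tag{17}$$

To apply Proposition 4(i), we must also control $s=(\eta_2,\dots,\eta_d)$ under $\nu_{11}$. Fix $j\ge2$. Distributional derivatives commute, so for every Schwartz function $\chi$,

$$\int\frac{\partial\chi}{\partial x_j}\,d\phi_{11}=\int\frac{\partial\chi}{\partial x_1}\,d\phi_{1j}.$$

Take $\chi=\rho\,x_1^2x_j\,\psi(\log x)$, where $\psi$ is smooth and bounded together with each of its derivatives. The identity becomes

$$\nu_{11}[\partial_j\psi+\psi\,\partial_j\log w]=\nu_{1j}[\psi+\partial_1\psi+\psi\,\partial_1\log w]. \tag{18}$$

In class $K$, the variables $U$ and $s$ are independent and Gaussian. Put $\zeta=\operatorname{Cov}_K(s)^{-1}(s-E_Ks)$. Then

$$|\partial_1\log w|\lesssim1+|U|,\qquad|\partial_j\log w+\zeta_j|\lesssim1+|U|.$$

Choose $\psi=\tanh\zeta_j$ in (18). Cauchy–Schwarz and (17) give

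$$\nu_{11}[\zeta_j\tanh\zeta_j]\lesssim\nu_{11}[1+|U|]+\{\nu_{11}[1+U^2]\,\nu_{jj}[1]\}^{1/2}\lesssim1.$$

Now $|t|\le1+t\tanh t$, and $\eta$ is an affine function of $(U,\zeta)$. Hence $\nu_{11}[\|\eta\|]\lesssim1$. Proposition 4(i) and (17) therefore yield

$$(A'')^{-4/m}\le c_*\varepsilon, \tag{19}$$

where $c_*$ depends on neither the loss nor $\varepsilon$.

Finally, choose $\varepsilon_0<1/c_*$ small enough for Steps 5 and 6 to apply to all $\varepsilon\le\varepsilon_0$. Set

$$\mathcal O_A=\mathcal O(\varepsilon_0A^{-4/m}).$$

By (19), a nontrivial loss with $\Delta_C\le0$ has more than $A$ actions, which proves (i). The loss of Step 5 has $A'\lesssim A$ actions, so (15) proves (ii). Inequality (16) proves (iii). ∎
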